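# Free Energy Bounds for a Class of Combinatorial Optimization Problems via a Scalar Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Validating a cost function on noisy data leads to the free energy of its Gibbs distribution. Buhmann, Dumazert, Gronskiy and Szpankowski bounded this free energy for a large class of combinatorial problems. Their bound is quadratic in the inverse temperature up to a threshold and linear beyond it. We prove both parts at once, under the original hypotheses, by summing the inequality $p(1+\theta u)\le (pe^u)^\theta$ over the solutions. The proof uses no expected maximum, no derivative or monotonicity of the free energy, and no Jensen inequality. It is a more elementary form of the classical fractional moment argument rather than a new mechanism. By a separate short argument we prove their sharper bound for minimum bisection without spin glass theory, for every graph size and assuming only finite variance.

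**Keywords:** Free energy, Gibbs distribution, Combinatorial optimization, Random energy model, Fractional moments, Minimum bisection

## 1. Introduction

### 1.1. Gibbs distributions in noisy optimization

When the input of an optimization problem is noisy, the minimizer may change completely from one sample to the next. Maximum entropy inference therefore replaces the minimizer by a distribution that favors cheap solutions.

**Definition 1** *Let $R(c)$ be the random cost of a solution $c$ in a finite set $\mathcal C$. The Boltzmann posterior and the partition function at inverse temperature $\beta>0$ are*

$$p_\beta(c)=\frac{e^{-\beta R(c)}}{Z(\beta)},\qquad Z(\beta)=\sum_{c\in\mathcal C}e^{-\beta R(c)}. \tag{1}$$

*The free energy is $\mathbb E[\log Z(\beta)]/\log|\mathcal C|$.*

Buhmann et al. (2015) judge a cost function by the agreement between its posteriors on two data sets, which requires estimates of the free energy. Their main result, Theorem 5 of that paper, bounds it by the free energy of the random energy model of Derrida (1981), whatever the dependence between solutions. Matching lower bounds for two particular problems were later obtained by Buhmann et al. (2018).

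### 1.2. Earlier proofs of the upper bound

Buhmann et al. (2015) follow Talagrand (2003, Proposition 1.1.3). They obtain the quadratic bound from Jensen's inequality and deduce from it a bound on the expected optimum. This controls the derivative of the free energy, which they integrate from the threshold to obtain the linear bound.

Other proofs exist for Gaussian costs. Chu and Raginsky (2026) control the derivative through the Gibbs variational principle. Giardinà and Starr (2007) use Gaussian interpolation with Poisson–Dirichlet weights. In their Remark 3 they also record the shortest earlier argument that we know. For $0<\theta\le1$,

$$\mathbb E[\log Z(\beta)]\le\frac1\theta\log\mathbb E[Z(\beta)^\theta]\le\frac1\theta\log\mathbb E[Z(\theta\beta)]. \tag{2}$$

The first step is Jensen's inequality. The second is the monotonicity of $\beta^{-1}\log Z(\beta)$, which they obtain by differentiation and positivity of the entropy, and which also follows from the subadditivity of $x^\theta$. Nothing in (2) requires Gaussian costs, so it is the right benchmark for a simpler proof. Fractional moments are likewise standard for multiplicative cascades (Kahane and Peyrière, 1976) and directed polymers (Comets et al., 2003).

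## 2. Notation, Setting and Contribution

### 2.1. Notation and setting

For each $n$ we are given a finite set of objects $\mathcal S_n$ with random weights $W_i$, and a set $\mathcal C_n$ of $m\ge2$ feasible solutions. Each solution $c$ uses a set $\mathcal S_n(c)\subseteq\mathcal S_n$ of $N$ objects and has cost $R(c)=\sum_{i\in\mathcal S_n(c)}W_i$. All weights have the same law, which does not depend on $n$, with mean $\mu$ and finite variance $\sigma^2$.

We work with the centered quantities

$$Y_i=\mu-W_i,\qquad \overline R(c)=\sum_{i\in\mathcal S_n(c)}Y_i,\qquad \widehat Z(\beta)=\sum_{c\in\mathcal C_n}e^{\beta\overline R(c)},\qquad G(t)=\mathbb E[e^{tY_i}].$$

The variable $\log\widehat Z(\beta)$ is integrable, since it differs from $\log m$ by at most $\beta\sum_c|\overline R(c)|$. As $\widehat Z(\beta)=e^{\beta N\mu}Z(\beta)$, equation (1) reads

$$p_\beta(c)\,\widehat Z(\beta)=e^{\beta\overline R(c)}. \tag{3}$$

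**Goal.** For a constant $\widehat\beta$ and $\beta=\widehat\beta\sqrt{\log m/N}$, we want upper bounds on

$$\widehat{\mathcal F}(\beta):=\frac{\mathbb E[\log Z(\beta)]+\widehat\beta\mu\sqrt{N\log m}}{\log m}=\frac{\mathbb E[\log\widehat Z(\beta)]}{\log m}. \tag{4}$$

**Remark.** We take $\widehat\beta>0$ and $\sigma>0$, since $\widehat{\mathcal F}=1$ when either vanishes. Buhmann et al. (2015) write their bounds with $\lim$, but do not assume or prove that the limit exists. We therefore write $\limsup$.

### 2.2. Contribution

Our proof of the general bound (Theorem 2) rests on the inequality

$$p\,(1+\theta u)\le p\,e^{\theta u}\le(p\,e^{u})^\theta\qquad (0<p\le1,\ \ 0<\theta\le1,\ \ u\in\mathbb R), \tag{5}$$

which holds because $1+x\le e^x$ and $p\le p^\theta$. We apply it to one solution at a time and then use linearity of expectation. This single step replaces all four stages of the original proof and treats the two temperature regimes together.

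Compared with (2), the proof needs neither Jensen's inequality nor a comparison of partition functions at two temperatures. That gain is modest. The parameter $\theta$ and the resulting finite-size bound are those of (2), and the two facts in (5) are the ones underlying its two steps. A reader who takes both steps for granted will find our argument more elementary, but no shorter. Replacing a logarithm by a tangent line is also a familiar device in variational inference (Jaakkola and Jordan, 1996).

We add two results that the main proof does not need. Theorem 3 strengthens the bisection bound of Buhmann et al. (2015), with a proof based only on Taylor's formula and $p\le p^\theta$. Proposition 4 shows that bounding one solution at a time can detect a correction that (2) misses for every $\theta$.

## 3. The Minimum Bisection Problem at a Glance

Let $n$ be even. The objects are the $M=\binom n2$ edges of the complete graph on $n$ vertices. A solution is an ordered partition of the vertices into two halves, and it uses the edges that join the halves. Thus

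$$m=\binom n{n/2},\qquad N=\frac{n^2}4,\qquad M\le2N. \tag{6}$$

In particular $\log m\le n\log2=o(N)$, so the general bound applies. The sharper bound will use nothing about the graph except $M\le2N$.

## 4. Upper Bounds on the Free Energy

### 4.1. The general bound

The following is Theorem 5 of Buhmann et al. (2015).

**Theorem 2** *Suppose that $\log m=o(N)$ and that $G(t_0)<\infty$ for some $t_0>0$. Suppose also that, for each $c\in\mathcal C_n$, the weights $\{W_i: i\in\mathcal S_n(c)\}$ are mutually independent. Then, for $\beta=\widehat\beta\sqrt{\log m/N}$,*

$$\limsup_{n\to\infty}\widehat{\mathcal F}(\beta)\le\begin{cases}1+\dfrac{\widehat\beta^2\sigma^2}{2},&\widehat\beta<\dfrac{\sqrt2}{\sigma},\\[2mm] \widehat\beta\sigma\sqrt2,&\widehat\beta\ge\dfrac{\sqrt2}{\sigma}.\end{cases} \tag{7}$$

**Sketch of proof.** Take $p=p_\beta(c)$ and $u=\log\widehat Z(\beta)-a$ in (5), where $a$ is a constant. By (3), the right-hand side depends only on the cost of $c$, and we choose $a$ to make its mean $1/m$. The left-hand sides sum to $1+\theta u$, so $\mathbb E[u]\le0$. Appendix A gives the complete proof.

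The proof does not require $m\to\infty$, a third moment, or a two-sided moment generating function.

### 4.2. A sharper bound for minimum bisection

**Theorem 3** *In the minimum bisection problem, let the edge weights be i.i.d. with finite variance $\sigma^2$. For every even $n\ge2$ and every $\widehat\beta>0$,*

$$\widehat{\mathcal F}(\beta)\le1+\frac{\widehat\beta^2\sigma^2}{4}. \tag{8}$$

*If $\widehat\beta\ge2/\sigma$, then moreover $\widehat{\mathcal F}(\beta)\le\widehat\beta\sigma$.*

Theorem 6 of Buhmann et al. (2015) states (8) in the limit, for $\widehat\beta\le1/(\sigma\sqrt{\log2})$ and under an exponential moment assumption. Its proof cites the high-temperature solution of the Sherrington–Kirkpatrick model. The two bounds above also give the upper-bound half of their Conjecture 7 for bisection, with the proposed coefficient $\alpha=1/\sqrt2$.

**Sketch of proof.** Start with all centered weights equal to zero and restore them one by one. Each edge raises $\mathbb E[\log\widehat Z]$ by at most $\beta^2\sigma^2/8$. This is Lindeberg's replacement method, used for spin glasses by Chatterjee (2005), combined with the second-derivative estimate behind the lemma of Hoeffding (1963). Appendix B gives the complete proof.

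### 4.3. A logarithmic correction for Gaussian weights

For Gaussian weights and $\widehat\beta>\sqrt2/\sigma$, the best choice of $\theta$ in (2) gives exactly $\widehat{\mathcal F}(\beta)\le\widehat\beta\sigma\sqrt2$. Using the best scalar bound for each solution, in place of (5), gives more.

**Proposition 4** *Let the weights be Gaussian and independent within each solution, and let $b=\widehat\beta\sigma>\sqrt2$. There is a constant $K$, depending only on $b$, such that for all $m\ge2$ and all $N$,*

$$\mathbb E[\log\widehat Z(\beta)]\le b\sqrt2\,\log m-\frac{b}{2\sqrt2}\log\log m+K. \tag{9}$$

The same correction appears for independent costs in Derrida (1981). The proof, in Appendix C, adapts to positive temperature the bound $\max_c x_c\le a+\sum_c(x_c-a)^+$ of Lai and Robbins (1976).

## 5. Discussion and Future Work

The proof of Theorem 2 shows where the threshold comes from. The bound $1/\theta+\theta\widehat\beta^2\sigma^2/2$ is smallest at $\theta=\sqrt2/(\widehat\beta\sigma)$, but the step $p\le p^\theta$ requires $\theta\le1$. The quadratic regime is the range in which this constraint is active.

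We have not addressed lower bounds, which need information on the joint law of different solutions. It would also be useful to extend Proposition 4 to other weight distributions. This requires a substitute for the Gaussian density estimate in Appendix C.

## Appendix A. Proof of Theorem 2 (General Bound)

**Proof.** We first record the usual expansion of $G$, checking it under the one-sided hypothesis. Write $Y=Y_i$. For $0<t\le t_0/2$, Taylor's formula gives

$$0\le\frac{e^{tY}-1-tY}{t^2}\le\frac{Y^2}{2}\max\{1,e^{t_0Y/2}\}.$$

The right-hand side is integrable because $\sigma^2$ and $G(t_0)$ are finite. The middle term tends to $Y^2/2$ as $t\downarrow0$. Since $\mathbb E[Y]=0$, dominated convergence gives $(G(t)-1)/t^2\to\sigma^2/2$, and so

$$\log G(t)=\tfrac12\sigma^2t^2+o(t^2)\qquad(t\downarrow0). \tag{10}$$

Now fix $\theta\in(0,1]$. Since $\beta\to0$, the value $G(\theta\beta)$ is finite for large $n$. Set

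$$a=\frac{\log m+N\log G(\theta\beta)}{\theta},\qquad u=\log\widehat Z(\beta)-a.$$

For every solution $c$, (5) and (3) give

$$p_\beta(c)\,(1+\theta u)\le\big(p_\beta(c)\,e^{u}\big)^\theta=\frac{e^{\theta\beta\overline R(c)}}{m\,G(\theta\beta)^N}. \tag{11}$$

The right-hand side has mean $1/m$, because the $N$ weights of $c$ are independent. Summing over $c$ and taking expectations yields $1+\theta\,\mathbb E[u]\le1$, that is, $\mathbb E[\log\widehat Z(\beta)]\le a$. By (10) and $N\beta^2=\widehat\beta^2\log m$,

$$\widehat{\mathcal F}(\beta)\le\frac{a}{\log m}\;\longrightarrow\;\frac1\theta+\frac{\theta\widehat\beta^2\sigma^2}{2}.$$

Choosing $\theta=\min\{1,\sqrt2/(\widehat\beta\sigma)\}$ gives (7). □

## Appendix B. Proof of Theorem 3 (Minimum Bisection)

**Proof.** Number the edges $1,\dots,M$, and for $y\in\mathbb R^M$ put

$$F(y)=\log\sum_{c\in\mathcal C_n}\exp\Big(\beta\sum_{i\in\mathcal S_n(c)}y_i\Big).$$

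As a function of $y_i$ alone, $F$ has the form $\log(A+Be^{\beta y_i})$ with $A,B\ge0$ and $A+B>0$. Writing $q=Be^{\beta y_i}/(A+Be^{\beta y_i})\in[0,1]$, we have

$$\partial_iF=\beta q,\qquad \partial_i^2F=\beta^2q(1-q)\le\beta^2/4.$$

Let $Y^{(i)}=(Y_1,\dots,Y_i,0,\dots,0)$. Taylor's formula gives

$$F(Y^{(i)})-F(Y^{(i-1)})\le Y_i\,\partial_iF(Y^{(i-1)})+\frac{\beta^2Y_i^2}{8}.$$

The first term on the right has mean zero, since $\partial_iF(Y^{(i-1)})$ is bounded and independent of $Y_i$. Sum over $i$ and take expectations. As $F(0)=\log m$ and $M\le2N$,

$$\mathbb E[\log\widehat Z(\beta)]\le\log m+\frac{M\beta^2\sigma^2}{8}\le\log m+\frac{N\beta^2\sigma^2}{4} \tag{12}$$

for every $\beta>0$. Dividing by $\log m$ proves (8).

For $\widehat\beta\ge2/\sigma$, let $\theta=2/(\widehat\beta\sigma)\le1$. Summing $p_\beta(c)\le p_\beta(c)^\theta$ over $c$ and using (3) gives $\widehat Z(\beta)^\theta\le\widehat Z(\theta\beta)$. Applying (12) at $\theta\beta$, we obtain

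$$\widehat{\mathcal F}(\beta)\le\frac1\theta+\frac{\theta\widehat\beta^2\sigma^2}{4}=\widehat\beta\sigma. \qquad\square$$

## Appendix C. Proof of Proposition 4 (Logarithmic Correction)

**Proof.** Differentiation in $p$ shows that

$$\varphi(x):=\max_{0<p\le1}p\,(x-\log p)=\begin{cases}e^{x-1},&x\le1,\\ x,&x\ge1.\end{cases}$$

For any constant $a$, identity (3) gives

$$\log\widehat Z(\beta)-a=\sum_c p_\beta(c)\big(\beta\overline R(c)-a-\log p_\beta(c)\big)\le\sum_c\varphi\big(\beta\overline R(c)-a\big). \tag{13}$$

Each $\beta\overline R(c)$ is a centered Gaussian variable of variance $v=b^2\log m$. Put $\theta=\sqrt2/b\in(0,1)$, so that $\theta^2v/2=\log m$. Since $-s^2/(2v)\le\theta^2v/2-\theta s$, the density of $\beta\overline R(c)$ at $s$ is at most $m\,e^{-\theta s}/\sqrt{2\pi v}$. Taking expectations in (13), we find

$$\mathbb E[\log\widehat Z(\beta)]\le a+\frac{m^2e^{-\theta a}}{\sqrt{\log m}}\,K,\qquad K:=\frac1{b\sqrt{2\pi}}\int_{\mathbb R}\varphi(x)e^{-\theta x}\,dx.$$

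The integral converges because $0<\theta<1$, and $K$ depends only on $b$. Choosing $a=\theta^{-1}\big(2\log m-\tfrac12\log\log m\big)$ makes the coefficient of $K$ equal to one, which proves (9). □
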